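\documentclass[11pt,oneside,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pto}{\overset{p}{\longrightarrow}}

\title[One giant leaf]{One giant leaf\\
{\small An elementary proof of tree-based importance bias in mixed data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Li and Melikechi proved that shallow decision trees fit to pure noise
asymptotically give no importance to categorical predictors. We give a short
proof of this theorem, under the same hypotheses, that replaces empirical
process theory with Doob's inequality and the one-dimensional central limit
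theorem. Brief proofs of their theorems on the root split and on additive
models are also included.
\end{abstract}

\maketitle


\section{Introduction}\label{sec:intro}

Mean decrease impurity (MDI) scores a predictor by the impurity removed at the
splits that use it. In classification and regression trees
\citep[CART;][]{breiman1984}, this score has long been observed to reward
predictors that can be split in many ways, whether or not they carry signal
\citep{strobl2007}.

\citet{li2026} recently made the observation rigorous for data with both
continuous and categorical predictors. Their main result, Theorem~2.2 in their
paper and in this one, concerns trees of bounded depth whose internal nodes each
hold at least a fixed fraction of the sample. If the response is independent of
the predictors, then with probability tending to one such a tree contains no
categorical split. The difficulty is that nodes below the root are selected
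using the responses, so the responses within a node are no longer independent.
Li and Melikechi overcome this with Vapnik--Chervonenkis theory, the uniform
entropy theorem for Donsker classes, asymptotic equicontinuity, convergence of
the split statistics to a Brownian bridge, and the law of the iterated logarithm
for the bridge.

In this paper, we prove the theorem without any of these tools. A node that
misses few samples can miss only samples in a small \textit{fringe} that is
determined by the predictors. The responses outside the fringe therefore form an
ordinary random walk, however the node was selected, and the fringe is handled
by a second moment bound. It follows that one leaf holds nearly the whole
sample. A count then rules out categorical splits, with no separate estimate of
their impurity decreases.

\subsection*{Related work}

The closest work is \citet{li2026}, which contains the only earlier proof of the
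theorem that we know. From it we keep the plan of showing that splits are
unbalanced and inducting along the larger child. At the root, with one
predictor, this imbalance is the \textit{end-cut preference} of
\citet[Theorem~11.1]{breiman1984}; see also \citet[Theorem~4]{ishwaran2015}. The
comparison of bounded central splits with diverging extreme ones goes back to
those results. \citet{cattaneo2022,cattaneo2025} study end cuts quantitatively
and derive lower bounds on the accuracy of trees. Our two probabilistic lemmas
are classical in substance. The first is the independent-blocks argument from
the lower half of the law of the iterated logarithm, in a much weaker form. The
second applies Doob's inequality one coordinate at a time, as in
\citet{wichura1969} and \citet{cairoli1970}. Each is proved here in a few lines.

\subsection*{Organization}

Section~\ref{sec:theory} states the three theorems of Li and Melikechi.
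Section~\ref{sec:leaf} describes the new argument, and
Section~\ref{sec:discussion} compares it with the original. Complete proofs
follow in the supplementary material; the main theorem is proved in
Section~\ref{supsec:null}.


\section{Theory}\label{sec:theory}

\subsection{Setup and notation}\label{sec:setup}

The data $(x_i,z_i,y_i)$, $i\in[n]=\{1,\ldots,n\}$, are independent copies of
$(X,Z,Y)$, where $X=(X_1,\ldots,X_p)$, $Z=(Z_1,\ldots,Z_q)$, and $p,q\geq1$ are
fixed. Each $X_j$ has a density, each $Z_k$ takes values in a finite set
$\mathcal Z_k$ of \textit{levels}, and $0<\Var(Y)<\infty$. The predictors may
depend on one another arbitrarily. We discard the null event that some $X_j$
takes the same value twice.

A node is a set $t\subseteq[n]$. Its size is $n_t$, its mean response is
$\bar y_t$, and its impurity is $\I(t)=n_t^{-1}\sum_{i\in t}(y_i-\bar y_t)^2$. A
\textit{candidate split} divides $t$ into nonempty children $A$ and
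$t\setminus A$, where $A=\{i\in t:x_{ij}\leq s\}$ for a split along $X_j$, and
$A=\{i\in t:z_{ik}\in B\}$ with $B\subseteq\mathcal Z_k$ for a split along
$Z_k$. It decreases impurity by
\[
\Delta\I(t,A)=\I(t)-\frac{|A|}{n_t}\I(A)
-\frac{|t\setminus A|}{n_t}\I(t\setminus A)\geq0.
\]
For a predictor $U$, let $M_t(U)$ be the largest decrease among candidate splits
along $U$, or zero if there are none, and write $M_n=M_{[n]}$.

A CART tree starts from the root $[n]$ and uses, at each internal node, a
candidate split with the largest decrease. The rules for ties and for stopping
are arbitrary, except that the root is split whenever a positive decrease is
available. This convention is implicit in \citet{li2026}, and is needed for
normalized importances to be defined. An \textit{ensemble} $\mathcal T$ is a
fixed finite number of such trees, and the MDI of $U$ is
\[
\Phi_n(U)=\frac1{|\mathcal T|}\sum_{T\in\mathcal T}\;
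\sum_{t\in T\text{ split along }U}\frac{n_t}{n}\,M_t(U).
\]

\subsection{The null model}\label{sec:null}

In the \textit{null model}, $Y$ is independent of each predictor taken
separately. In the \textit{joint null model}, $Y$ is independent of the vector
$(X,Z)$. The weaker assumption suffices at the root.

\begin{theorem}[The root split; Li and Melikechi, Theorem 2.1]\label{thm:root}
In the null model, $\max_jM_n(X_j)>\max_kM_n(Z_k)$ with probability tending to
one.
\end{theorem}

The main theorem carries this conclusion through the whole tree.

\begin{theorem}[No categorical splits; Li and Melikechi, Theorem 2.2]
\label{thm:tree}
Fix $D\geq1$ and $c\in(0,1)$. In the joint null model, let $\mathcal T$ be an
ensemble whose trees have depth at most $D$ and whose internal nodes all have
size at least $cn$. With probability tending to one, no tree in $\mathcal T$
contains a split along a categorical predictor. Moreover,
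\[
\frac{\sum_k\Phi_n(Z_k)}{\sum_j\Phi_n(X_j)+\sum_k\Phi_n(Z_k)}\pto0
\qquad\text{and}\qquad
\frac{\sum_j\Phi_n(X_j)}{\sum_j\Phi_n(X_j)+\sum_k\Phi_n(Z_k)}\pto1.
\]
\end{theorem}

\subsection{A non-null model}\label{sec:nonnull}

Now take $p=q=1$, with $Z$ binary, and let
\begin{equation}\label{eq:additive}
Y=f(X)+g(Z)+\varepsilon.
\end{equation}
Here $X$, $Z$, and $\varepsilon$ are independent, $f(X)$ is square integrable,
and $\varepsilon$ has mean zero and variance $\sigma^2<\infty$. The best
population decrease along $X$ is
$M_*(X)=\sup_s\Var\bigl(\E[Y\mid\mathbf 1(X\leq s)]\bigr)$.

\begin{theorem}[Limiting importances; Li and Melikechi, Theorem 2.4]
\label{thm:nonnull}
In model \eqref{eq:additive}, suppose $\Var(g(Z))>M_*(X)$. With probability
tending to one, the root is split along $Z$. If every leaf of every tree in
$\mathcal T$ has zero impurity, then also
\[
\Phi_n(Z)\pto\Var(g(Z))
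\qquad\text{and}\qquad
\Phi_n(X)\pto\Var(f(X))+\sigma^2,
\]
and the normalized importances converge in probability to these limits divided
by $\Var(Y)$.
\end{theorem}

Thus all of the noise variance is credited to $X$. Most of the original proof is
spent showing that $M_n(X)\to M_*(X)$. Only the upper bound is needed, and in
Section~\ref{supsec:nonnull} we obtain it by passing to a convergent subsequence
of optimal thresholds.


\section{One giant leaf}\label{sec:leaf}

We deduce Theorem~\ref{thm:tree} from a statement that mentions neither
predictor types nor a minimum node size. It is implicit in the induction of
\citet{li2026}; what is new is its proof.

\begin{prop}[Giant leaf]\label{prop:leaf}
In the joint null model, a CART tree of depth at most a fixed $D$ has a leaf
$\tau$ with $n_\tau/n\pto1$.
\end{prop}

\subsection*{Why the leaf suffices}

A categorical split above $\tau$ would exclude an entire observed level from
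$\tau$, and each such level makes up a positive fraction of the sample. Nodes
disjoint from $\tau$ have $o_p(n)$ samples, so the node-size condition prevents
them from being split at all.

\subsection*{Why the leaf exists}

Suppose a node misses at most $h=o(n)$ samples. Each of the conditions defining
the node then excludes at most $h$ samples. The fringe consists of every sample
that \textit{any} such condition could exclude. It has $O(h)$ elements and does
not depend on the responses. Sorting the remaining samples by $X_1$ gives a
random walk, which is unusually large at one of the many scales between $h$ and
$n$. Hence the best split has a diverging score. Since the response sums over
all possible nodes are uniformly $O_p(\sqrt n)$, only a split with a child of
size $o_p(n)$ can have such a score. The larger child again misses few samples,
and the argument repeats.


\section{Discussion}\label{sec:discussion}

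The original proof of Theorem~\ref{thm:tree} identifies the limiting joint law
of the split statistics at a selected node. To do so it must show that selection
changes the normalized sums by $o_p(1)$, which is the role of the Donsker
property and equicontinuity. Our proof identifies no limiting law. The single
pathwise inequality \eqref{eq:key} compares the best split with a random walk,
and its error term need only be bounded in probability. The moment bound that
controls this error also forces the split to be unbalanced. Because we count
samples throughout, no uniform law of large numbers is required either. As in
the original theorem, the depth and dimension are fixed, and resampling and
feature subsampling are not treated.


\clearpage
\begin{center}{\Large\scshape Supplementary material}\end{center}

\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
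\renewcommand{\theequation}{S\arabic{equation}}


\section{Proofs for the null model}\label{supsec:null}

\subsection{Additional setup and notation}

An affine change of $Y$ multiplies all impurity decreases by one positive
constant, so in this section we take $\E Y=0$ and $\E Y^2=1$. Put
$S_A=\sum_{i\in A}y_i$. Expanding the squares in $\I$ gives
\begin{equation}\label{eq:score}
n_t\,\Delta\I(t,A)=\varphi_t(A)-\frac{S_t^2}{n_t},
\qquad
\varphi_t(A)=\frac{S_A^2}{|A|}+\frac{S_{t\setminus A}^2}{|t\setminus A|}.
\end{equation}
CART therefore maximizes the \textit{score} $\varphi_t(A)$.

\subsection{Proof of Theorem~\ref{thm:root}}

\begin{lemma}[Many scales]\label{lem:walk}
Let $W_\ell$ be the partial sums of independent copies of $Y$. If $N=N_n$ are
integers with $N\to\infty$ and $N=o(n)$, then
$\max_{N\leq\ell<n/2}|W_\ell|/\sqrt\ell\pto\infty$.
\end{lemma}

\begin{proof}
Fix $K>0$ and an integer $r\geq1$, and take $n$ so large that $2^rN<n/2$. If the
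maximum is at most $K$, then $W_{2\ell}-W_\ell\leq3K\sqrt\ell$ for
$\ell=N,2N,\ldots,2^{r-1}N$. These $r$ events are independent. By the central
limit theorem, the probability that all occur tends to
$\Prob(\mathcal N(0,1)\leq3K)^r$. Now let $r\to\infty$.
\end{proof}

The root theorem follows as in \citet{li2026}, with Lemma~\ref{lem:walk} in
place of the law of the iterated logarithm.

\begin{proof}[Proof of Theorem~\ref{thm:root}]
Since $Y$ is independent of $X_1$, the responses sorted by $X_1$ are independent
copies of $Y$. With $W_\ell$ their partial sums, \eqref{eq:score} gives
$nM_n(X_1)\geq\max_{\ell<n}W_\ell^2/\ell-W_n^2/n$. This diverges in probability
by Lemma~\ref{lem:walk}, as $\E W_n^2=n$. Given the values of $Z_k$, each of the
at most $2^{|\mathcal Z_k|}$ candidate splits along $Z_k$ has expected score
$2$. Hence $nM_n(Z_k)=O_p(1)$ for each $k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tree}}

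From here to the end of the section, the joint null model holds. Call a subset
of $[n]$ a \textit{side} if it has one of the forms
\[
\{i:x_{ij}\leq s\},\qquad\{i:x_{ij}>s\},\qquad\{i:z_{ik}\in B\}.
\]
The complement of a side is a side. The sides can be arranged in
$m=2p+\sum_k2^{|\mathcal Z_k|}$ chains, each increasing under inclusion to
$[n]$: there are two chains for each $j$, and the chain
$\{i:z_{ik}\in B\}\subseteq[n]$ for each pair $(k,B)$. Note that $m$ does not
depend on $n$.

A \textit{cell} is an intersection of sides or, equivalently, an intersection of
one side from each chain. The children of any candidate split of a cell are
cells, so every node of a tree is a cell. For $F\subseteq[n]$, define
\[
S_F^*=\max_{R\text{ a cell}}|S_{F\cap R}|.
\]

\begin{lemma}[Sums over cells]\label{lem:doob}
If $F$ depends only on the predictors, then $\E(S_F^*)^2\leq4^m\,\E|F|$.
\end{lemma}

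\begin{proof}
Condition on the predictors. This fixes $F$ and the chains, and leaves the law
of the responses unchanged. Let $H_0\subseteq\cdots\subseteq H_L=[n]$ be a chain
and $\mathcal A$ a fixed nonempty family of subsets of $[n]$. For each
$A\in\mathcal A$, the sums $S_{A\cap H_\ell}$ form a martingale in the
filtration $\sigma(y_i:i\in H_\ell)$. Thus
$U_\ell=\max_{A\in\mathcal A}|S_{A\cap H_\ell}|$ is a nonnegative submartingale,
and Doob's inequality $\E\max_\ell U_\ell^2\leq4\,\E U_L^2$ reads
\[
\E\max_{A\in\mathcal A,\ \ell\leq L}S_{A\cap H_\ell}^2
\leq4\,\E\max_{A\in\mathcal A}S_A^2.
\]
Intersecting a family with a chain therefore costs a factor of at most $4$.
Start from $\mathcal A=\{F\}$, for which $\E S_F^2=|F|$, and intersect with the
$m$ chains in turn.
\end{proof}

\begin{lemma}[End cuts]\label{lem:end}
Let $t$ be a random cell, possibly depending on the responses, with
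$n_t/n\pto1$. Let $V$ be the score of a best candidate split of $t$ and $b$ the
size of its smaller child, with $V=b=0$ if there is no candidate split. Then
$V\pto\infty$ and $b/n\pto0$.
\end{lemma}

\begin{proof}
By bounded convergence, $e_n=\E(n-n_t)$ is $o(n)$. Put
$h=\lceil\sqrt{n(1+e_n)}\,\rceil$ and $N=mh$. Then $N\to\infty$ and $N=o(n)$,
and Markov's inequality gives $\Prob(n-n_t\leq h)\to1$. Take $n$ so large that
$N\leq n/2$.

Let the \textit{fringe} $F$ be the union of all sides with at most $h$ elements.
Each chain contributes at most $h$ elements, so $|F|\leq N$. Sort the samples
outside $F$ by $X_1$, and let $W_\ell$ be the sum of the first $\ell$ of their
responses. Because $F$ and this order depend only on the predictors,
$(W_\ell)_{\ell<n/2}$ is distributed as the walk in Lemma~\ref{lem:walk}.

Suppose $n-n_t\leq h$. The complement of $t$ is a union of sides, each with at
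most $h$ elements, so $t$ contains every sample outside $F$. For
$N\leq\ell<n/2$, split $t$ along $X_1$ just after the $\ell$th of these samples.
More than $\ell$ samples lie outside $F$, so this is a candidate split. Its
lower child $A$ is a cell, and
\[
S_A=W_\ell+S_{F\cap A},\qquad|A|\leq\ell+N\leq2\ell,\qquad S_A^2\leq|A|\,V.
\]
Hence, with probability tending to one,
\begin{equation}\label{eq:key}
\max_{N\leq\ell<n/2}\frac{|W_\ell|}{\sqrt\ell}
\leq\sqrt{2V}+\frac{S_F^*}{\sqrt N}.
\end{equation}
The left side diverges in probability by Lemma~\ref{lem:walk}, and the last term
is $O_p(1)$ by Lemma~\ref{lem:doob}. So $V\pto\infty$.

Both children of the best split are cells of size at least $b$. Therefore
$bV\leq2(S_{[n]}^*)^2$, which is $O_p(n)$ by Lemma~\ref{lem:doob}. It follows
that $b/n\pto0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:leaf}]
Let $t_0=[n]$, and let $t_{d+1}$ be a largest child of $t_d$, or $t_d$ itself if
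$t_d$ is a leaf. By Lemma~\ref{lem:end}, $n_{t_d}/n\pto1$ implies
$n_{t_{d+1}}/n\pto1$. Take $\tau=t_D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Let $\nu_n$ be the smallest count of an observed level of any categorical
predictor. Levels of probability zero are almost surely never observed, so
$\nu_n/n$ tends to a positive constant by the law of large numbers. Fix a tree,
and let $\tau$ be its leaf from Proposition~\ref{prop:leaf}. With probability
tending to one,
\[
n-n_\tau<\min\{cn,\nu_n\}.
\]
On this event every internal node meets $\tau$, and so is an ancestor of $\tau$.
Suppose one of them is split along $Z_k$, and take a sample $i$ in the child
that does not contain $\tau$. No sample of $\tau$ has level $z_{ik}$, so
$n-n_\tau\geq\nu_n$, a contradiction. A union bound over the trees proves the
first claim.

By Theorem~\ref{thm:root}, the decrease at the root is positive with probability
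tending to one, and hence so is the total MDI. When the total is positive and no
split is categorical, the two ratios are exactly $0$ and $1$.
\end{proof}


\section{Proofs for the non-null model}\label{supsec:nonnull}

Subtracting a constant from $f$, we assume $\E Y=0$.

\subsection{Upper bound on the continuous gain}

\begin{lemma}\label{lem:upper}
Almost surely, $\limsup_nM_n(X)\leq M_*(X)$.
\end{lemma}

\begin{proof}
Let $w(y)$ be any of $1$, $y^+$, $y^-$, and $y^2$. By the strong law, almost
surely
\[
G_n(s):=\frac1n\sum_{i=1}^nw(y_i)\mathbf 1(x_i\leq s)
\longrightarrow G(s):=\E[w(Y)\mathbf 1(X\leq s)]
\]
for all four $w$ and all $s\in\mathbb Q\cup\{\pm\infty\}$. Fix such an outcome,
and let $s_n$ be a threshold attaining $M_n(X)$. Pass to a subsequence along
which $M_n(X)$ tends to its upper limit and $s_n\to s\in[-\infty,\infty]$. Each
$G_n$ is nondecreasing and $G$ is continuous on $[-\infty,\infty]$, so
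$G_n(s_n)\to G(s)$. Likewise $G_n(\infty)-G_n(s_n)\to G(\infty)-G(s)$.

By \eqref{eq:score}, $M_n(X)$ is at most the sum of $S_A^2/(n|A|)$ over the two
children $A$ of the split at $s_n$. Match these children with the events
$J=\{X\leq s\}$ and $J=\{X>s\}$. If $\Prob(J)>0$, the corresponding term tends
to $(\E[Y\mathbf 1_J])^2/\Prob(J)$. If $\Prob(J)=0$, Cauchy--Schwarz bounds the
term by $n^{-1}\sum_{i\in A}y_i^2$, which tends to $\E[Y^2\mathbf 1_J]=0$. The
sum therefore tends to $\Var(\E[Y\mid\mathbf 1(X\leq s)])\leq M_*(X)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nonnull}}

The remaining steps are those of \citet{li2026}.

\begin{proof}
By \eqref{eq:score} and the strong law,
$M_n(Z)\to\Var(\E[Y\mid Z])=\Var(g(Z))$ almost surely. By
Lemma~\ref{lem:upper}, almost surely every root is split along $Z$ for all large
$n$. A binary predictor cannot be split again, so $\Phi_n(Z)=M_n(Z)$ for all
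large $n$. In each tree, the terms $(n_t/n)\Delta\I(t,A)$ telescope to $\I([n])$
minus the weighted impurities of the leaves, and the latter vanish. Hence
\[
\Phi_n(X)+\Phi_n(Z)=\I([n])\longrightarrow
\Var(Y)=\Var(f(X))+\Var(g(Z))+\sigma^2
\]
almost surely. Subtraction gives the limit of $\Phi_n(X)$, and division gives
the normalized limits.
\end{proof}

\end{document}
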